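# Uniqueness and generic shape of the optimal distribution of internal controls for the heat equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the best distribution, under a measure constraint, of the support of an internal control of minimal $L^2$-norm for the Dirichlet heat equation in a bounded connected open set of $\mathbb{R}^d$. The initial datum and the target are fixed; the target lies in $H^1_0$ and differs from the uncontrolled final state. For null control on an interval, computations of Münch and Periago pointed to several optimal relaxed densities. We prove that the optimal density is always unique. It depends weak-$\star$ continuously on the data, and every minimizing sequence of supports converges weak-$\star$ to it. The proof rests on a uniqueness result for an inverse source problem with no sign condition. We then show that every admissible density is optimal for some target. Finally, for a dense $G_\delta$ set of targets in $H^1_0$, the unrelaxed problem has a solution, unique up to a null set. This solution is a dense open set, so its boundary has positive measure.

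**Key words:** Heat equation, Optimal design, Relaxation, Uniqueness, Inverse source problem, Baire category.

## 1 Introduction and problem statement

Optimal design problems often have no solution among sets, and one then replaces sets by densities. A minimizing density describes the local volume fraction of nearly optimal sets. This description is intrinsic only if the minimizing density is unique; otherwise designs of almost minimal cost may look quite different even at a macroscopic scale. We examine this point for the problem of Münch and Periago [10], in which the design is the support of a control for the heat equation.

Let $\Omega\subset\mathbb{R}^d$, $d\ge1$, be bounded, open and connected. No regularity of $\partial\Omega$ is needed. Fix $T>0$ and $0<L<1$, and put $Q=(0,T)\times\Omega$. Given $u^0\in L^2(\Omega)$ and $u^T\in H^1_0(\Omega)$, we consider the controls $h\in L^2(Q)$ for which the solution of

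$$\begin{cases}u_t-\Delta u=h&\text{in }Q,\\ u=0&\text{on }(0,T)\times\partial\Omega,\\ u(0)=u^0&\text{in }\Omega\end{cases}\tag{1}$$

satisfies $u(T)=u^T$. If $A=-\Delta$ is the Dirichlet Laplacian, this requirement reads

$$Rh:=\int_0^Te^{-(T-t)A}h(t)\,dt=g,\qquad g:=u^T-e^{-TA}u^0.\tag{2}$$

The range of $R$ is $H^1_0(\Omega)$, and no control is needed when $g=0$. We therefore assume that

$$g\in X:=H^1_0(\Omega)\setminus\{0\}.$$

For fixed $u^0$, the functions $g$ and $u^T$ differ by a translation, so we also call $g$ the target. Null control corresponds to $g=-e^{-TA}u^0$ with $u^0\neq0$.

Let $\mathcal U_L$ be the set of characteristic functions $\mathcal X_\omega$ of open sets $\omega\subset\Omega$ with $|\omega|=L|\Omega|$. Its weak-$\star$ closure in $L^\infty(\Omega)$ is the compact metrizable set

$$\overline{\mathcal U}_L=\Big\{\theta\in L^\infty(\Omega;[0,1]):\int_\Omega\theta\,dx=L|\Omega|\Big\}.$$

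We define, with $\inf\emptyset=+\infty$,

$$\overline J_g(\theta)=\inf\Big\{\int_Q\theta v^2\,dxdt:\ \sqrt\theta\,v\in L^2(Q),\ R(\theta v)=g\Big\}.$$

For $\theta=\mathcal X_\omega$ this is the squared norm of the smallest control acting in $\omega$. The design problem and its relaxation are

$$(P)\quad\inf_{\mathcal X_\omega\in\mathcal U_L}\overline J_g(\mathcal X_\omega),\qquad\qquad(RP)\quad m(g):=\inf_{\theta\in\overline{\mathcal U}_L}\overline J_g(\theta).$$

For null control on an interval, it is proved in [10] that (RP) has a solution and that the two infima agree. Section 3.2 of that paper contains two numerical observations. First, for $u^0=\sin(\pi x)$, different initializations of the descent method produce different limit densities with the same cost. Second, the computed densities generally take intermediate values, but one sharply concentrated target $u^T$ gives a density close to a characteristic function. These observations lead to our question: *how many optimal densities does a target have, and which densities occur as the target varies?*

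Guo, Xu and Yang [2] treated the relaxed problem in several dimensions as a zero-sum game. They showed that all its equilibria have the same adjoint component. This determines the density except on one level set of the time-integrated square of the adjoint state, and that level set is where intermediate values occur. Privat, Trélat and Zuazua [14, 15] obtained unique optimal sets for parabolic problems with randomized initial data. There the relaxed optimizers are characteristic functions, so that convexity gives uniqueness. For the wave equation, the same authors studied optimal control supports [12] and constructed data whose optimal observation set is a Cantor set of positive measure [13]. We know of no earlier uniqueness theorem for (RP), even for $d=1$.

In Theorem 2.1 we prove that (RP) has exactly one solution $\theta_g$ for every $g\in X$. Uniqueness also holds for the approximate control problem used in the computations of [10] (Corollary 2.1). Hence the different densities found there cannot all be minimizers of the continuous problem. Theorem 2.2 shows that all minimizing sequences of (P) converge weak-$\star$ to $\theta_g$.

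The difference of two optimal densities solves a homogeneous inverse source problem with final observation. Such problems can have nontrivial solutions, and the classical uniqueness theorem assumes that the known factor of the source is positive and monotone in time (see Isakov [3]). Here that factor is an adjoint state, which may change sign and whose final value is only in $H^{-1}(\Omega)$. We use instead a Phragmén–Lindelöf argument (Lemma 2.2) and an energy identity to which the optimality condition gives a sign (Lemma 2.3).

In Section 3 the target varies in $X$. Every element of $\overline{\mathcal U}_L$ equals $\theta_g$ for some $g$ (Theorem 3.1). The targets for which (P) has no solution are dense, and so are those for which it has a solution whose boundary in $\Omega$ is a null set. Both classes are meagre: for a generic target, (P) is solved by a dense open set (Theorem 3.2). Null control data form a meagre subset of $X$, so this last statement does not assert existence for them.

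## 2 Mathematical analysis of (RP)

### 2.1 The optimality system

Let $(e_n)$ be an orthonormal basis of eigenfunctions of $A$, with eigenvalues $0<\mu_1\le\mu_2\le\cdots$. We denote by $\mathcal H$ the space of adjoint states

$$\varphi(t)=e^{-(T-t)A}\varphi^T,\qquad\varphi^T\in H^{-1}(\Omega).$$

Expansion in eigenfunctions gives

$$\|\varphi\|_{L^2(Q)}^2=\sum_n\frac{1-e^{-2\mu_nT}}{2\mu_n}\langle\varphi^T,e_n\rangle^2,\qquad\langle\varphi^T,Rh\rangle=\int_Qh\varphi.\tag{3}$$

Thus $\|\varphi\|_{L^2(Q)}$ is equivalent to $\|\varphi^T\|_{H^{-1}}$, the space $\mathcal H$ is closed in $L^2(Q)$, and $R:L^2(Q)\to H^1_0(\Omega)$ is bounded and onto.

We use the following standard facts. For $s>0$, the operator $e^{-sA}$ is injective, contracts $L^\infty$, and maps $L^2$ boundedly into $L^\infty$. It is therefore compact from $H^{-1}$ to $L^\infty$, and the $e_n$ are bounded. If $\varphi\in\mathcal H\setminus\{0\}$ and $t<T$, then $\varphi(t)$ is a nonzero real-analytic function, so that

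$$\varphi(t,x)\ne0\quad\text{for a.e. }x\in\Omega.\tag{4}$$

The *energy profile* of $\varphi$ is

$$\Phi[\varphi](x)=\int_0^T\varphi(t,x)^2\,dt\in[0,+\infty].$$

It is integrable and, by Fatou's lemma, lower semicontinuous.

By (3) and the Riesz representation theorem, $\overline J_g(\theta)\le c^2$ if and only if $|\langle\varphi^T,g\rangle|\le c\|\sqrt\theta\varphi\|_{L^2(Q)}$ for all $\varphi\in\mathcal H$. This is the usual duality formula

$$\overline J_g(\theta)=\sup_{\varphi\in\mathcal H}\mathcal L_g(\theta,\varphi),\qquad\mathcal L_g(\theta,\varphi)=2\langle\varphi^T,g\rangle-\int_Q\theta\varphi^2.\tag{5}$$

In particular, $\overline J_g(\theta)$ is convex in $\theta$. It is jointly lower semicontinuous for strong convergence of $g$ and weak-$\star$ convergence of $\theta$.

The first lemma is a version of the game formulation of [2]. We include the proof for our setting.

**Lemma 2.1** *Let $g\in X$. Then (RP) has a solution, and there is $\widehat\varphi_g\in\mathcal H\setminus\{0\}$ with the following property. A pair $(\theta,\varphi)\in\overline{\mathcal U}_L\times\mathcal H$ satisfies*

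$$R(\theta\varphi)=g\tag{6}$$

*and, for some $\lambda>0$,*

$$\theta=1\ \text{ a.e. on }\{\Phi[\varphi]>\lambda\},\qquad\theta=0\ \text{ a.e. on }\{\Phi[\varphi]<\lambda\},\tag{7}$$

*if and only if $\theta$ solves (RP) and $\varphi=\widehat\varphi_g$. One can always take $\lambda$ equal to*

$$\lambda_g:=\min\big\{\lambda\ge0:\ |\{\Phi[\widehat\varphi_g]>\lambda\}|\le L|\Omega|\big\}>0.$$

*Moreover, $\sqrt m$ is an equivalent norm on $H^1_0(\Omega)$.*

*Proof.* Put $\mathcal N(\varphi)^2=\max_{\theta\in\overline{\mathcal U}_L}\int_Q\theta\varphi^2$. The constant $L$ is an admissible density, so

$$L\|\varphi\|_{L^2(Q)}^2\le\mathcal N(\varphi)^2\le\|\varphi\|^2_{L^2(Q)},$$

and $\mathcal N$ is an equivalent norm on $\mathcal H$. The function $\mathcal L_g$ is affine and weak-$\star$ continuous in $\theta$, and concave and continuous in $\varphi$. Since $\overline{\mathcal U}_L$ is compact and convex, the minimax theorem [16] yields

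$$m(g)=\min_{\theta\in\overline{\mathcal U}_L}\overline J_g(\theta)=\max_{\varphi\in\mathcal H}\big(2\langle\varphi^T,g\rangle-\mathcal N(\varphi)^2\big).\tag{8}$$

The minimum is attained by compactness and the maximum by coercivity. Hence $\sqrt m$ is the dual norm of $\mathcal N$. The saddle points of $\mathcal L_g$ are exactly the pairs formed by a solution of (RP) and a maximizer in (8).

A pair is a saddle point if and only if (6) holds and $\theta$ maximizes $\int_\Omega\theta\,\Phi[\varphi]$ over $\overline{\mathcal U}_L$. Equation (6) forces $\varphi\ne0$, so $\Phi[\varphi]>0$ a.e. By the bathtub principle [5, Th. 1.14], maximality of $\theta$ is equivalent to (7), and the stated level can be used.

Finally, let $\varphi_1,\varphi_2$ be maximizers in (8), and let $\theta$ solve (RP). Then $R(\theta(\varphi_1-\varphi_2))=0$, so $\int_Q\theta(\varphi_1-\varphi_2)^2=0$ by (3). Now (4) gives $\varphi_1=\varphi_2$. ∎

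For every solution $\theta$ of (RP), relations (3) and (6) give

$$m(g)=\int_\Omega\theta\,\Phi[\widehat\varphi_g]=\mathcal N(\widehat\varphi_g)^2.\tag{9}$$

Conversely, suppose that $\theta\in\overline{\mathcal U}_L$ and $\varphi\neq0$ satisfy (7). Then $g=R(\theta\varphi)$ is nonzero by (3) and (4), and $\theta$ is optimal for this target.

### 2.2 An inverse source problem

We study sources $\delta(x)\varphi(t,x)$, where $\varphi\in\mathcal H$ and $\delta$ may change sign. The proof of the next lemma uses an additional elliptic variable, as in Lebeau and Robbiano [4], and a passage from heat to waves in the spirit of transmutation [9].

**Lemma 2.2** *Let $\delta\in L^\infty(\Omega)$ vanish a.e. in a nonempty open set $O\subset\Omega$, and let $\varphi\in\mathcal H$. Assume that $R(\delta\varphi)=e^{-TA}a$ for some $a\in L^2(\Omega)$. Then the function*

$$v(s)=\int_s^\infty e^{-(r-s)A}\big(\delta\,e^{-rA}\varphi^T\big)\,dr,\qquad s\ge0,$$

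*satisfies $v(0)=0$ in $\Omega$ and $v(s)=0$ in $O$ for all $s\ge0$. If $a=0$, the solution of (1) with $u^0=0$ and $h=\delta\varphi$ vanishes in $(0,T)\times O$.*

*Proof.* In this proof the index $n$ denotes the coefficient on $e_n$, and $\nu_n=\sqrt{\mu_n}$. The function $z(r)=\delta e^{-rA}\varphi^T$ belongs to $L^2(0,\infty;L^2(\Omega))$. Hence $v$ is bounded and continuous in $L^2(\Omega)$, and

$$v(0)=R(\delta\varphi)+e^{-TA}v(T)=e^{-TA}\widetilde a,\qquad\widetilde a=a+v(T).\tag{10}$$

*Step 1: an elliptic problem.* Since $A^{-1/2}\varphi^T\in L^2(\Omega)$, the function

$$Z(y)=\delta\,\sin(yA^{1/2})A^{-1/2}\varphi^T,\qquad y\ge0,$$

is bounded and continuous in $L^2(\Omega)$. For $k>0$,

$$\int_0^\infty e^{-ky}Z(y)\,dy=\delta\,(k^2+A)^{-1}\varphi^T=\int_0^\infty e^{-k^2r}z(r)\,dr.\tag{11}$$

Define

$$V(y)=\frac12A^{-1/2}\int_0^\infty e^{-|y-y'|A^{1/2}}Z(y')\,dy',\qquad y\in\mathbb R.$$

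This function is bounded and continuous in $H^1_0(\Omega)$. Its coefficients are $C^1$ and solve $-V_n''+\mu_nV_n=\mathcal X_{\{y>0\}}Z_n$. Thus $-V_{yy}-\Delta V=\mathcal X_{\{y>0\}}Z$ in distributions, and $V$ is harmonic in $\mathbb R\times O$ and in $(-\infty,0)\times\Omega$. Taking $k=\nu_n$ in (11) and using (10), we find

$$V_n(y)=\frac{e^{\nu_ny}}{2\nu_n}v_n(0)=\frac{e^{\nu_ny-T\nu_n^2}}{2\nu_n}\widetilde a_n\qquad(y\le0).\tag{12}$$

*Step 2: $V$ vanishes in $\mathbb R\times O$.* Fix a real function $\chi\in C_c^\infty(O)$. The series

$$F(\zeta)=\sum_n\frac{e^{\nu_n\zeta-T\nu_n^2}}{2\nu_n}\widetilde a_n\chi_n$$

defines an entire function, and

$$|F(\xi+i\eta)|\le C\exp\big(\max(\xi,0)^2/(4T)\big).\tag{13}$$

By (12), $F(y)=\int_\Omega V(y)\chi$ for $y\le0$. The right-hand side is real-analytic on $\mathbb R$, because $V$ is harmonic in $\mathbb R\times O$. The equality therefore holds on all of $\mathbb R$. Since $V$ is bounded, we may enlarge $C$ so that $|F|\le C$ on $\mathbb R$.

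For $\varepsilon>0$, consider $F_\varepsilon(\zeta)=e^{i\varepsilon\zeta^2}F(\zeta)$ in the quadrant $\xi,\eta\ge0$. We have $|F_\varepsilon|=e^{-2\varepsilon\xi\eta}|F|$. By (13), $|F_\varepsilon|\le C$ wherever $\eta\ge\xi/(8\varepsilon T)$. The remaining sector has opening less than $\pi/2$. In it $F_\varepsilon$ has order at most $2$, and $|F_\varepsilon|\le C$ on both sides. The Phragmén–Lindelöf principle gives $|F_\varepsilon|\le C$ in this sector too.

Letting $\varepsilon\to0$, we obtain $|F|\le C$ in the first quadrant. The same bound holds in the fourth quadrant by conjugation, and in the left half-plane by (13). Thus $F$ is constant. It tends to zero at $-\infty$, so $F=0$. As $\chi$ is arbitrary, $V=0$ in $\mathbb R\times O$.

*Step 3: return to the heat equation.* By analyticity, $V$ vanishes in the connected set $(-\infty,0)\times\Omega$. Hence $V_n(0)=V_n'(0)=0$, and $v(0)=0$ by (12). We also have $-v_n'+\mu_nv_n=z_n$. Taking Laplace transforms in the equations for $V_n$ and $v_n$, and using (11), we get

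$$(\mu_n-k^2)\int_0^\infty e^{-ky}V_n(y)\,dy=(\mu_n-k^2)\int_0^\infty e^{-k^2s}v_n(s)\,ds.$$

It follows that

$$\int_0^\infty e^{-k^2s}v(s)\,ds=\int_0^\infty e^{-ky}V(y)\,dy$$

when $k^2$ is not an eigenvalue, and by continuity for all $k>0$. The right-hand side vanishes in $O$. Injectivity of the Laplace transform gives $v(s)=0$ in $O$.

If $a=0$, then (10) yields $v(T)=0$. So $u(t)=v(T-t)$ is the solution of (1) with $u^0=0$ and $h=\delta\varphi$. ∎

The next lemma is the central step.

**Lemma 2.3 (Sources carried by a level set)** *Let $\varphi\in\mathcal H\setminus\{0\}$ and $\lambda>0$. Let $\delta\in L^\infty(\Omega)$ vanish a.e. outside $\{\Phi[\varphi]=\lambda\}$. If $R(\delta\varphi)=0$, then $\delta=0$.*

*Proof.* Write $\Phi=\Phi[\varphi]$. Let $u\in C([0,T];H^1_0)\cap H^1(0,T;L^2)$ solve

$$u_t+Au=\delta\varphi,\qquad u(0)=0.$$

By assumption, $u(T)=0$. The set $O=\{\Phi>\lambda\}$ is open, possibly empty, and $u=0$ in $(0,T)\times O$ by Lemma 2.2. Define

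$$M(x)=\int_0^Tu\varphi\,dt,\qquad b(x)=\int_0^T\varphi\nabla u\,dt.$$

Both functions vanish in $O$. Outside $O$, the Cauchy–Schwarz inequality gives $M^2\le\lambda\int_0^Tu^2dt$ and $|b|^2\le\lambda\int_0^T|\nabla u|^2dt$. Thus $M$ and $b$ are square integrable. Multiplying the equation by $u$, we obtain

$$\int_Q|\nabla u|^2=\int_\Omega\delta M.\tag{14}$$

We next derive an elliptic equation for $M$. Let $w$ be a finite combination of eigenfunctions and let $t<T$. Both $w$ and $\varphi(t)$ lie in $D(A)\cap L^\infty$, so $w\varphi(t)\in H^1_0$. At time $t$,

$$\int_\Omega\nabla u\cdot\nabla(w\varphi)-\int_\Omega uw\,A\varphi=2\int_\Omega\varphi\nabla u\cdot\nabla w-\int_\Omega u\varphi\,Aw.$$

Indeed, for $u\in C_c^\infty(\Omega)$ both sides equal $\int_\Omega(\varphi\nabla u-u\nabla\varphi)\cdot\nabla w$, and both sides are continuous in $u\in H^1_0$. Since $\varphi_t=A\varphi$, we deduce

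$$\frac d{dt}\int_\Omega uw\varphi=\int_\Omega\delta w\varphi^2-2\int_\Omega\varphi\nabla u\cdot\nabla w+\int_\Omega u\varphi\,Aw.\tag{15}$$

The three integrands on the right are in $L^1(Q)$. There is no boundary term at $t=T$. To see this, note that $u(T)=0$ and that $\|\varphi(t)\|_{L^2}$ is nondecreasing, so

$$\|u(t)\|_{L^2}\|\varphi(t)\|_{L^2}\le\|u_t\|_{L^2(Q)}\sqrt{T-t}\,\|\varphi(t)\|_{L^2}\le\|u_t\|_{L^2(Q)}\|\varphi\|_{L^2((t,T)\times\Omega)}\to0.$$

Integrating (15) and using $\delta\Phi=\lambda\delta$, we get

$$\int_\Omega M\,Aw=2\int_\Omega b\cdot\nabla w-\lambda\int_\Omega\delta w.$$

The right-hand side is bounded by $C\|\nabla w\|_{L^2}$. Hence $\sum_n\mu_n\langle M,e_n\rangle^2<\infty$, that is, $M\in H^1_0(\Omega)$. We may now let $w\to M$ in $H^1_0$. With (14), this gives

$$\int_\Omega|\nabla M|^2=2\int_\Omega b\cdot\nabla M-\lambda\int_Q|\nabla u|^2.\tag{16}$$

We have $\nabla M=0$ in $O$ and $\Phi\le\lambda$ outside $O$, so $\varphi\nabla M\in L^2(Q)$. Expanding the square and using (16),

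$$\begin{aligned}\int_Q|\lambda\nabla u-\varphi\nabla M|^2&=\lambda^2\int_Q|\nabla u|^2-2\lambda\int_\Omega b\cdot\nabla M+\int_\Omega\Phi|\nabla M|^2\\&=\int_\Omega(\Phi-\lambda)|\nabla M|^2\le0.\end{aligned}\tag{17}$$

Therefore $\lambda\nabla u(t)=\varphi(t)\nabla M$ for a.e. $t$. Both sides are continuous from $[0,T)$ to $L^2$, so we may set $t=0$ and obtain $\varphi(0)\nabla M=0$. By (4), $\nabla M=0$. Then $\nabla u=0$, so $u=0$ and $\delta\varphi=0$. A second use of (4) gives $\delta=0$. ∎

### 2.3 Uniqueness of the optimal density

**Theorem 2.1** *For every $g\in X$, problem (RP) has exactly one solution $\theta_g$. In particular, this holds for the null control of any nonzero $u^0\in L^2(\Omega)$. The map $g\mapsto\theta_g$ is continuous from $X$ to $\overline{\mathcal U}_L$ with its weak-$\star$ topology.*

*Proof.* Let $\theta_1,\theta_2$ be solutions and put $\delta=\theta_1-\theta_2$. By Lemma 2.1, both satisfy (6) and (7) with the same $\widehat\varphi_g$ and the same $\lambda_g$. Thus $R(\delta\widehat\varphi_g)=0$, and $\delta$ vanishes a.e. outside $\{\Phi[\widehat\varphi_g]=\lambda_g\}$. Lemma 2.3 gives $\delta=0$.

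Let $g_j\to g$ in $X$. By lower semicontinuity, every weak-$\star$ limit point $\theta$ of $(\theta_{g_j})$ satisfies $\overline J_g(\theta)\le\lim m(g_j)=m(g)$. Hence $\theta=\theta_g$, and the whole sequence converges. ∎

As a consequence, $\theta_g$ is invariant under every isometry of $\Omega$ that maps $g$ to $\pm g$.

The computations of [10] use the constraint $\|u(T)-u^T\|_{L^2}\le\epsilon$ and a constant diffusivity. The diffusivity is removed by rescaling time, and the constraint is covered by the following result.

**Corollary 2.1** *Let $g\in L^2(\Omega)$ and $0<\epsilon<\|g\|_{L^2}$. Then*

$$\overline J_g^{\,\epsilon}(\theta)=\inf\Big\{\int_Q\theta v^2:\ \sqrt\theta\,v\in L^2(Q),\ \|R(\theta v)-g\|_{L^2}\le\epsilon\Big\}$$

*has exactly one minimizer in $\overline{\mathcal U}_L$.*

*Proof.* The set $K=\{g'\in H^1_0:\|g'-g\|_{L^2}\le\epsilon\}$ is nonempty, closed and convex, and $0\notin K$. By Lemma 2.1, $m$ attains a positive minimum on $K$. If there were two minimizers, their midpoint would be a minimizer at $L^2$-distance less than $\epsilon$ from $g$. Multiplying it by a number slightly less than $1$ would lower $m$ without leaving $K$. So the minimizer $g_\epsilon$ is unique.

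When $\overline J_g^{\,\epsilon}(\theta)$ is finite, the infimum defining it is attained, since $\sqrt\theta\,v$ ranges over a closed convex subset of $L^2(Q)$. Thus $\overline J_g^{\,\epsilon}(\theta)=\min_{g'\in K}\overline J_{g'}(\theta)\ge m(g_\epsilon)$. Equality holds if and only if $\overline J_{g_\epsilon}(\theta)=m(g_\epsilon)$, that is, $\theta=\theta_{g_\epsilon}$. ∎

### 2.4 Minimizing sequences of (P)

To transfer uniqueness to (P), we need the two infima to agree. The proof in [10] uses an observability inequality uniform in $\omega$. A general target need not be reachable from a given $\omega$, so we use instead the Baire category method for differential inclusions, which goes back to Cellina [1].

**Lemma 2.4** *If $\theta_j\rightharpoonup\theta$ weak-$\star$ in $L^\infty(\Omega)$ and $v\in L^2(Q)$, then $R(\theta_jv)\to R(\theta v)$ strongly in $H^1_0(\Omega)$.*

*Proof.* The operators $v\mapsto R(\theta_jv)$ are uniformly bounded. It therefore suffices to treat $v=\rho(t)w(x)$ with $\rho$ bounded and $w\in L^2(\Omega)$. The map $w\mapsto R(\rho w)$ multiplies the coefficient on $e_n$ by a number of modulus at most $\|\rho\|_\infty/\mu_n$. It is thus compact from $L^2$ to $H^1_0$, and $\theta_jw\rightharpoonup\theta w$ in $L^2$. ∎

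**Theorem 2.2** *Let $g\in X$. The infimum of (P) is $m(g)$, and every minimizing sequence of (P) converges weak-$\star$ to $\theta_g$. Problem (P) has a solution if and only if $\theta_g\in\mathcal U_L$. In that case the optimal set is unique up to a null set, and minimizing sequences converge in $L^1(\Omega)$.*

*Proof.* Fix $c>m(g)$ and choose $L'<L$ with $(L/L')m(g)<c$. Let

$$S=\{\theta\in\overline{\mathcal U}_{L'}:\ \operatorname{ess\,inf}\theta>0,\ \overline J_g(\theta)<c\}.$$

The density $(L'/L)\theta_g$ has cost $(L/L')m(g)$, and the constant $L'$ has finite cost. A suitable convex combination of the two lies in $S$, so $S\neq\emptyset$.

Let $\theta\in S$. Choose $\mathcal X_j\in\mathcal U_{L'}$ with $\mathcal X_j\rightharpoonup\theta$, and put $\theta_j=(\theta+\mathcal X_j)/2$. We claim that $\theta_j\in S$ for large $j$. Take $v\in L^2(Q)$ with $R(\theta v)=g$ and $\int_Q\theta v^2<c$. By Lemma 2.4 and the surjectivity of $R$, there are $r_j\to0$ in $L^2(Q)$ with $Rr_j=g-R(\theta_jv)$. Set $v_j=v+r_j/\theta_j$. Then $R(\theta_jv_j)=g$. Since $\theta_j\ge\theta/2$ is bounded below, $\int_Q\theta_jv_j^2\to\int_Q\theta v^2$, and the claim follows.

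Put $q(\theta)=\int_\Omega\theta(1-\theta)$. For the sequence just constructed, expansion of $\theta_j^2$ gives

$$\theta_j\rightharpoonup\theta,\qquad q(\theta_j)\to\tfrac34q(\theta).\tag{18}$$

The function $q$ is upper semicontinuous on the weak-$\star$ closure $\overline S$, which is a compact metric space. By Baire's theorem, $q|_{\overline S}$ has a point of continuity $\theta_0$. Approximate $\theta_0$ by elements of $S$, apply (18) to each, and take a diagonal sequence. This gives $q(\theta_0)=\frac34q(\theta_0)$, so $q(\theta_0)=0$.

Thus $\theta_0=\mathcal X_E$ with $|E|=L'|\Omega|$, and $\overline J_g(\mathcal X_E)\le c$ by lower semicontinuity. The set $E$ is contained in an open set $\omega\subset\Omega$ of measure $L|\Omega|$, and enlarging the support does not increase the cost. Hence the infimum of (P) is $m(g)$.

The other assertions follow from lower semicontinuity and Theorem 2.1. For the last one, recall that functions with values in $[0,1]$ that converge weak-$\star$ to a characteristic function converge in $L^1(\Omega)$. ∎

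In particular, the optimal unions of at most $N$ intervals of [10, Th. 2.3] converge weak-$\star$ as $N\to\infty$. No subsequence is needed, and the limit does not depend on the optimizers chosen.

## 3 Dependence of (P) on the target

### 3.1 Every density is optimal for some target

We first show that energy profiles can be prescribed. The proof adds rapid oscillations one after another, following the scheme of Nash [11].

**Lemma 3.1** *Let $\varphi_0\in\mathcal H$ have final datum in $L^\infty(\Omega)$. Let $p$ be bounded and continuous on $\Omega$, with $\inf_\Omega(p-\Phi[\varphi_0])>0$. Then there is $\varphi\in\mathcal H$ such that*

$$\Phi[\varphi]=p\ \text{ a.e.},\qquad\|\varphi-\varphi_0\|^2_{L^2(Q)}\le C_0\int_\Omega(p-\Phi[\varphi_0]),$$

*where $C_0$ is an absolute constant.*

*Proof.* The state $\varphi_0$ is bounded, so $r=p-\Phi[\varphi_0]$ is continuous. Put $D=\int_\Omega r$. Choose $a\in C_c^\infty(\Omega)$ with $a^2\le r$ and $\int_\Omega a^2>D/2$. For $\kappa\ge1$, let $\psi_\kappa\in\mathcal H$ have final datum $\kappa a\cos(\kappa x_1)$. In the variable $s=T-t$, write

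$$\psi_\kappa=\kappa e^{-\kappa^2s}a\cos(\kappa x_1)+\rho_\kappa.$$

The remainder has zero initial and boundary values, and

$$(\partial_s-\Delta)\rho_\kappa=\kappa e^{-\kappa^2s}\big(\Delta a\,\cos(\kappa x_1)-2\kappa\,\partial_1a\,\sin(\kappa x_1)\big).$$

By Duhamel's formula, $\|\rho_\kappa\|_{L^\infty(Q)}$ is bounded independently of $\kappa$. The final data tend weakly to zero in $H^{-1}$. By compactness of $e^{-sA}:H^{-1}\to L^\infty$, we get $\|\rho_\kappa(s)\|_{L^\infty}\to0$ for each $s>0$. Dominated convergence gives $\int_0^T\|\rho_\kappa(s)\|^2_{L^\infty}ds\to0$.

Now $\int_0^T\kappa^2e^{-2\kappa^2s}ds\to\frac12$ and $\int_0^T\kappa e^{-\kappa^2s}ds\to0$. Since $\varphi_0$ is bounded, we have, uniformly in $\Omega$,

$$\Phi[\psi_\kappa]=\tfrac12a^2\cos^2(\kappa x_1)+o(1),\qquad\Phi[\varphi_0+\psi_\kappa]=\Phi[\varphi_0]+\Phi[\psi_\kappa]+o(1).$$

Also $\int_\Omega\Phi[\psi_\kappa]\to\frac14\int_\Omega a^2\in(D/8,D/4]$. For large $\kappa$, the state $\varphi_1=\varphi_0+\psi_\kappa$ therefore satisfies

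$$\inf_\Omega(p-\Phi[\varphi_1])>0,\qquad\int_\Omega(p-\Phi[\varphi_1])\le\tfrac78D,\qquad\|\varphi_1-\varphi_0\|^2_{L^2(Q)}\le D.$$

Its final datum is bounded, so the step can be repeated. We obtain states $\varphi_j$ for which both $\|p-\Phi[\varphi_j]\|_{L^1}$ and $\|\varphi_{j+1}-\varphi_j\|^2_{L^2(Q)}$ are at most $(7/8)^jD$. They converge in $\mathcal H$. The limit has the required properties, because $\Phi$ is continuous from $L^2(Q)$ to $L^1(\Omega)$. ∎

**Theorem 3.1** *There is $\varphi_*\in\mathcal H$, depending only on $\Omega$ and $T$, such that every $\theta\in\overline{\mathcal U}_L$ is the unique solution of (RP) for the target $g=R(\theta\varphi_*)\in X$. Moreover, the optimal densities of the null control problems with $u^0\in L^2(\Omega)\setminus\{0\}$ are weak-$\star$ dense in $\overline{\mathcal U}_L$.*

*Proof.* Lemma 3.1 with $\varphi_0=0$ and $p=1$ provides $\varphi_*$ with $\Phi[\varphi_*]=1$ a.e. Every $\theta$ then satisfies (7) with $\lambda=1$. The first assertion follows from Lemma 2.1 and Theorem 2.1. The second follows from the continuity of $g\mapsto\theta_g$ and the density of $e^{-TA}L^2(\Omega)$ in $H^1_0(\Omega)$. ∎

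In particular, every open subset of $\Omega$ of measure $L|\Omega|$ solves (P) for some target.

### 3.2 Generic existence of classical solutions

For $g\in X$, consider the open set

$$\omega_g=\{\Phi[\widehat\varphi_g]>\lambda_g\}.$$

By (7), $\theta_g\ge\mathcal X_{\omega_g}$. Thus $|\omega_g|\le L|\Omega|$, with equality if and only if $\theta_g=\mathcal X_{\omega_g}$.

We call $g$ *elementary* if the final datum of $\widehat\varphi_g$ is a finite combination of eigenfunctions. In that case $\Phi=\Phi[\widehat\varphi_g]$ is a finite sum of products of eigenfunctions. It is bounded, real-analytic, nonzero and in $H^1_0(\Omega)$. It is therefore nonconstant, and its level sets are null. Consequently,

$$\theta_g=\mathcal X_{\omega_g},\qquad|\partial\omega_g\cap\Omega|=0.\tag{19}$$

Since $\Omega$ is connected and $0<L<1$, the open sets $\{\lambda_g<\Phi<\lambda_g+\eta\}$ and $\{\lambda_g-\eta<\Phi<\lambda_g\}$ are then nonempty for every $\eta>0$.

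**Lemma 3.2** *Elementary targets are dense in $X$.*

*Proof.* Fix $g\in X$. Let $\mathcal H_n$ be the subspace of $\mathcal H$ with final data in $\operatorname{span}(e_1,\dots,e_n)$. As in Lemma 2.1, $\mathcal L_g$ has a saddle point $(\theta_n,\varphi_n)$ on $\overline{\mathcal U}_L\times\mathcal H_n$, and its value is at most $m(g)$.

Put $g_n=R(\theta_n\varphi_n)$. Stationarity in $\varphi$ says that $g_n$ and $g$ have the same first $n$ Fourier coefficients. So $g_n\ne0$ for large $n$. Since $\theta_n$ maximizes $\int_\Omega\theta\,\Phi[\varphi_n]$, Lemma 2.1 gives $\widehat\varphi_{g_n}=\varphi_n$. Thus $g_n$ is elementary.

Choose $\psi_n\in\mathcal H_n$ with $\psi_n\to\widehat\varphi_g$. As $\varphi_n$ maximizes the quadratic function $\mathcal L_g(\theta_n,\cdot)$ on $\mathcal H_n$,

$$\int_Q\theta_n(\varphi_n-\psi_n)^2=\mathcal L_g(\theta_n,\varphi_n)-\mathcal L_g(\theta_n,\psi_n)\le m(g)-2\langle\psi_n^T,g\rangle+\mathcal N(\psi_n)^2\to0.$$

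Hence $g_n-R(\theta_n\widehat\varphi_g)\to0$ in $H^1_0$. By weak-$\star$ compactness and Lemma 2.4, a subsequence of $(g_n)$ converges in $H^1_0$. The Fourier coefficients identify its limit as $g$. ∎

**Lemma 3.3** *If $g$ is elementary and $g_j\to g$ in $X$, then $|\omega_{g_j}|\to L|\Omega|$.*

*Proof.* Write $\Phi_j=\Phi[\widehat\varphi_{g_j}]$ and $\Phi=\Phi[\widehat\varphi_g]$. By (9), the states $\widehat\varphi_{g_j}$ are bounded in $\mathcal H$. Every weak limit point is a maximizer in (8), because $m$ is continuous and $\mathcal N$ is weakly lower semicontinuous. So $\widehat\varphi_{g_j}\rightharpoonup\widehat\varphi_g$. The convergence is then uniform in $x$ for each $t<T$, and Fatou's lemma gives

$$\liminf_j\Phi_j(x)\ge\Phi(x)\qquad\text{for all }x\in\Omega.\tag{20}$$

By Theorem 2.1 and (19), $\theta_{g_j}\to\mathcal X_{\omega_g}$ in $L^1$. It suffices to prove the conclusion along subsequences, so we may assume convergence a.e.

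Fix $\eta>0$ and let $B=\{\lambda_g<\Phi<\lambda_g+\eta\}$, which has positive measure. By (7) and (9),

$$\lambda_{g_j}\int_B\theta_{g_j}\le\int_B\theta_{g_j}\Phi_j=m(g_j)-\int_{\Omega\setminus B}\theta_{g_j}\Phi_j.$$

Using (20) and Fatou's lemma again, we obtain

$$|B|\limsup_j\lambda_{g_j}\le m(g)-\int_{\omega_g\setminus B}\Phi=\int_B\Phi\le(\lambda_g+\eta)|B|.$$

Thus $\limsup_j\lambda_{g_j}\le\lambda_g$. By (20), each point of $\omega_g$ belongs to $\omega_{g_j}$ for all large $j$. Therefore $\liminf_j|\omega_{g_j}|\ge|\omega_g|=L|\Omega|$, while $|\omega_{g_j}|\le L|\Omega|$ for all $j$. ∎

The last ingredient is related to the singularity of minimal-norm adjoint states, which Micu and Zuazua [7, 8] found for one-dimensional boundary control.

**Lemma 3.4** *If $g\in e^{-TA}L^2(\Omega)$ and $g\ne0$, then $\int_B\theta_g>0$ for every open ball $B\subset\Omega$.*

*Proof.* Otherwise Lemma 2.2 applies with $\delta=\theta_g$, $\varphi=\widehat\varphi_g$ and $O=B$. It gives

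$$0=\langle\varphi^T,v(0)\rangle=\int_0^\infty\!\!\int_\Omega\theta_g\,|e^{-rA}\varphi^T|^2\,dxdr,$$

which contradicts (4). ∎

**Theorem 3.2** *Equip $X$ with the topology of $H^1_0(\Omega)$.*

*(i) For a dense set of $g\in X$, problem (P) has a solution $\omega$ with $|\partial\omega\cap\Omega|=0$. If $d=1$, this solution can be taken to be a finite union of intervals.*

*(ii) For a dense set of $g\in X$, the density $\theta_g$ is not a characteristic function, and (P) has no solution, even among measurable sets.*

*(iii) For a dense $G_\delta$ set of $g\in X$, problem (P) has a solution, unique up to a null set, and all minimizing sequences converge to it in $L^1(\Omega)$. Every optimal open set $\omega$ is then dense in $\Omega$, so that*

$$|\partial\omega\cap\Omega|=(1-L)|\Omega|.$$

*If $d=1$, it has infinitely many connected components.*

*Proof.* (i) Use Lemma 3.2, (19) and Theorem 2.2. On an interval, the profile of an elementary target is a trigonometric polynomial.

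(ii) By Lemma 3.2, it suffices to approximate an elementary target $g$. Write $\Phi=\Phi[\widehat\varphi_g]$ and $\lambda=\lambda_g$. For $\eta>0$, let $Y_\eta=\{|\Phi-\lambda|<\eta\}$ and

$$p_\eta=\begin{cases}\Phi+3\eta&\text{where }\Phi\le\lambda-\eta,\\ \lambda+2\eta&\text{in }Y_\eta,\\ \Phi+\eta&\text{where }\Phi\ge\lambda+\eta.\end{cases}$$

This function is bounded and continuous, and $\eta\le p_\eta-\Phi\le3\eta$. Lemma 3.1 gives $\varphi_\eta\in\mathcal H$ with $\Phi[\varphi_\eta]=p_\eta$ a.e. and $\varphi_\eta\to\widehat\varphi_g$ as $\eta\to0$.

Let $\theta^\eta$ equal $\mathcal X_{\omega_g}$ outside $Y_\eta$, and the constant $|\omega_g\cap Y_\eta|/|Y_\eta|\in(0,1)$ in $Y_\eta$. Then $\theta^\eta\in\overline{\mathcal U}_L$, and $(\theta^\eta,\varphi_\eta)$ satisfies (7) at the level $\lambda+2\eta$. So $\theta^\eta$ is the unique optimal density for $g_\eta=R(\theta^\eta\varphi_\eta)$. By Theorem 2.2, the infimum over measurable sets of measure $L|\Omega|$ is $m(g_\eta)$, and by uniqueness no such set attains it. Finally $|Y_\eta|\to0$, so $g_\eta\to g$.

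(iii) For $k\ge1$, let $G_k$ be the interior of

$$\{g\in X:\ |\omega_g|>L|\Omega|-1/k\}.$$

It contains all elementary targets by Lemma 3.3, and is dense by Lemma 3.2.

Let $(B_k)$ be a countable base of open balls of $\Omega$, and let

$$G_k'=\Big\{g\in X:\int_{B_k}\theta_g>0\Big\}.$$

This set is open by Theorem 2.1 and dense by Lemma 3.4.

By Baire's theorem, $G=\bigcap_k(G_k\cap G_k')$ is a dense $G_\delta$ subset of $X$. For $g\in G$ we have $|\omega_g|=L|\Omega|$, so $\theta_g=\mathcal X_{\omega_g}\in\mathcal U_L$ and Theorem 2.2 applies. Every optimal open set $\omega$ meets each $B_k$, and is therefore dense. Hence $\partial\omega\cap\Omega=\Omega\setminus\omega$, which has measure $(1-L)|\Omega|$. This is impossible for a finite union of intervals. ∎

## 4 Concluding remarks

For the Dirichlet heat equation, each $g\in X$ determines a single optimal density. We have neither used nor proved strict convexity of $\overline J_g$: identity (17) applies only to perturbations carried by a level set of the energy profile. The proof of Theorem 2.2 shows that rapid oscillations of a density barely increase its cost, as long as the density stays bounded below. This may explain why the oscillating initializations of [10] ended at different densities, although we have not analyzed the discrete algorithm.

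The uniqueness theorem has no general counterpart for waves. For the string $(0,1)$ and $T=2$, the HUM cost [6] depends on the density only through the numbers $\int_0^1\theta\sin^2(n\pi x)\,dx$ (see [12]). It therefore does not detect the part of $\theta$ that is odd about $x=1/2$.

Two questions remain. The continuity in Theorem 2.1 comes from compactness, and a quantitative version of Lemma 2.3 would be needed for error estimates on computed densities. Also, Theorem 3.1 excludes any regularity theory for $\theta_g$ valid for all targets in $H^1_0(\Omega)$, but it leaves open the regularity of $\theta_g$ for null control data.

## References

[1] A. Cellina, *On the differential inclusion $x'\in[-1,+1]$*, Atti Accad. Naz. Lincei Rend. Cl. Sci. Fis. Mat. Natur. **69** (1980) 1-6.

[2] B.-Z. Guo, Y. Xu and D.-H. Yang, *Optimal actuator location of minimum norm controls for heat equation with general controlled domain*, J. Differential Equations **261** (2016) 3588-3614; arXiv:1501.05448.

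[3] V. Isakov, *Inverse parabolic problems with the final overdetermination*, Comm. Pure Appl. Math. **44** (1991) 185-209.

[4] G. Lebeau and L. Robbiano, *Contrôle exact de l'équation de la chaleur*, Comm. Partial Differential Equations **20** (1995) 335-356.

[5] E. H. Lieb and M. Loss, *Analysis*, 2nd ed., American Mathematical Society, 2001.

[6] J.-L. Lions, *Contrôlabilité exacte, perturbations et stabilisation de systèmes distribués*, Tome 1, Masson, 1988.

[7] S. Micu and E. Zuazua, *On the regularity of null-controls of the linear 1-d heat equation*, C. R. Math. Acad. Sci. Paris **349** (2011) 673-677.

[8] S. Micu and E. Zuazua, *Regularity issues for the null-controllability of the linear 1-d heat equation*, Systems Control Lett. **60** (2011) 406-413.

[9] L. Miller, *Geometric bounds on the growth rate of null-controllability cost for the heat equation in small time*, J. Differential Equations **204** (2004) 202-226.

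[10] A. Münch and F. Periago, *Optimal distribution of the internal null control for the one-dimensional heat equation*, J. Differential Equations **250** (2011) 95-111.

[11] J. Nash, *$C^1$ isometric imbeddings*, Ann. of Math. **60** (1954) 383-396.

[12] Y. Privat, E. Trélat and E. Zuazua, *Optimal location of controllers for the one-dimensional wave equation*, Ann. Inst. H. Poincaré Anal. Non Linéaire **30** (2013) 1097-1126.

[13] Y. Privat, E. Trélat and E. Zuazua, *Complexity and regularity of maximal energy domains for the wave equation with fixed initial data*, Discrete Contin. Dyn. Syst. **35** (2015) 6133-6153.

[14] Y. Privat, E. Trélat and E. Zuazua, *Optimal shape and location of sensors for parabolic equations with random initial data*, Arch. Ration. Mech. Anal. **216** (2015) 921-981.

[15] Y. Privat, E. Trélat and E. Zuazua, *Actuator design for parabolic distributed parameter systems with the moment method*, SIAM J. Control Optim. **55** (2017) 1128-1152.

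[16] M. Sion, *On general minimax theorems*, Pacific J. Math. **8** (1958) 171-176.
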